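# Low-rank iterates of constant-penalty splitting methods for robust PCA with random outliers and missing entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods for convex robust principal component analysis are inexpensive when their iterates have low rank. We prove that this holds from the first iteration onwards for the method of He, Tao and Yuan and for the alternating direction method of multipliers. Both are started at zero, with a constant penalty below a bound set by the scale of the data. The unknown $n\times n$ matrix has rank $r$ and satisfies an incoherence condition that allows $r$ to be of order $n/\log^2n$. A fixed fraction of its entries is observed at random, and a small constant fraction of these carry independent bounded symmetric errors that do not concentrate at zero. With high probability, every iterate has rank at most $(1+\eta)r$. For a bounded condition number, $\eta$ is small when the corruption rate and the coherence are small. We also derive convergence rates, and show that the rank bound can fail for large penalties or asymmetric errors.

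*Keywords:* convex programming; operator splitting methods; robust principal component analysis; low-rank iterates; dual certificates.

## 1. Introduction

We study the robust principal component analysis (RPCA) model with incomplete observations:

$$\min\{\|A\|_*+\tau\|E\|_1 \mid A+E+Z=C,\ P_\Omega Z=0\},\tag{1.1}$$

where all matrices are $n\times n$; $\Omega$ is the set of observed positions; $P_\Omega$ sets the other entries to zero; and $C=P_\Omega A^*+E^*$, with $A^*$ of low rank and $E^*$ sparse and supported in $\Omega$. Exact recovery of $A^*$ by this model is established in Candès *et al.* (2011), Chen *et al.* (2013) and Li (2013). The three-block formulation is the noiseless case of that in Tao & Yuan (2011).

Model (1.1) is an instance of the separable problem

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^m x_i=f\Big\},\tag{1.2}$$

where the $\theta_i$ are closed proper convex functions on a Euclidean space. For (1.2), the method of He *et al.* (2015) reads

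$$\begin{cases}
x_1^{k+1}=\operatorname{Argmin}\{\theta_1(x_1)-\langle\lambda^k,x_1\rangle+\frac\beta2\|x_1+\sum_{i\ge2}x_i^k-f\|^2\},\\
\tilde\lambda^k=\lambda^k-\beta(x_1^{k+1}+\sum_{i\ge2}x_i^k-f),\\
x_i^{k+1}=\operatorname{Argmin}\{\theta_i(x_i)-\langle\tilde\lambda^k,x_i\rangle+\frac{\mu\beta}2\|x_i-x_i^k\|^2\},\quad i=2,\dots,m,\\
\lambda^{k+1}=\lambda^k-\beta(\sum_{i}x_i^{k+1}-f).
\end{cases}\tag{1.3}$$

It converges for $\mu>m-1$ when a saddle point exists. For $m=2$ and $\mu=1$ it is the alternating direction method of multipliers (ADMM), whose direct extension to three blocks may diverge in general (Chen *et al.*, 2016).

The cost of (1.3) on (1.1) is dominated by singular value thresholding. Only the singular values above the threshold are needed, and their number is the rank of the new iterate. This is a practical reason for avoiding correction steps: He *et al.* (2015, Section 8.1) attribute the slowness of a competing method to a loss of low rank caused by its correction. Their explanation presupposes that the uncorrected iterates do have low rank.

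Such behaviour was observed for ADMM by Candès *et al.* (2011, Section 5), and the rank prediction rule of Lin *et al.* (2010) depends on it. It is not automatic. For heavily corrupted data, Netrapalli *et al.* (2014) report intermediate ranks above 500 when the true rank is 5.

To our knowledge, no existing theorem explains these observations. Identification results describe the rank of ADMM iterates after an unspecified number of steps (Liang *et al.*, 2017), and the low-rank extragradient theory of Garber & Kaplan (2021) needs a starting point near a solution. Control along a whole trajectory is known for sparse Bregman iterations (Osher *et al.*, 2016) and for homotopy methods under restricted eigenvalue conditions (Xiao & Zhang, 2013; Eghbali & Fazel, 2017). Such conditions fail for entrywise sampling.

Nonconvex methods enforce low rank by truncation (Netrapalli *et al.*, 2014; Wang & Wei, 2024), and these guarantees allow a corruption rate of at most order $1/r$. Finally, the contraction property of (1.3) controls the iterates in terms of $\|\lambda^*\|_F^2$, where $\lambda^*$ is a multiplier. With the usual weight $\tau=1/\sqrt n$ and a constant corruption rate, this quantity is of order $n$ even for $r=1$.

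Our purpose is to prove the low-rank property for the unmodified methods. We use a random model with a fixed sampling rate, a small corruption rate $\alpha$ and symmetric outliers. We assume a slightly strengthened form of the usual incoherence condition, with parameter $\mu_0$, and an upper bound on the constant penalty. Under these assumptions, stated in Section 3, with high probability

$$\sup_{k\ge1}\operatorname{rank}(A^k)\le(1+\eta)\,r,\qquad \eta=O\Big(\big(\alpha+\sqrt{\mu_0r/n}\,\log n\big)(1+\log\kappa)\Big),$$

where $\kappa$ is the condition number of $A^*$. The result covers a constant corruption rate together with ranks up to a small multiple of $n/(\mu_0\log^2n)$, which is the range in the recovery theorem of Candès *et al.* (2011).

The proof replaces the single multiplier $\lambda^*$ by a moving dual certificate. We run the method separately on each singular value and on each outlier, add the results, and repair the sum at every step. The sum travels a distance of order $\sqrt{r+\alpha n}$, but the repair travels only $O(\sqrt{\eta r})$. The square of the latter distance bounds the number of spurious singular values.

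Section 2 collects the tools, and Section 3 states the main theorem. Section 4 proves a comparison lemma and analyses two scalar problems. The theorem is proved in Section 5. Section 6 gives counterexamples when assumptions are removed, Section 7 treats convergence rates, and Section 8 concludes.

## 2. Preliminaries

### 2.1 *The two methods*

We treat the following methods for (1.1), both started at $E^0=Z^0=\lambda^0=0$.

- **HTY** is (1.3) with $(x_1,x_2,x_3)=(A,E,Z)$ and $\mu>2$. Here $\theta_3$ is the indicator function of $\{P_\Omega Z=0\}$.
- **ADMM** is the direct extension, which minimizes the augmented Lagrangian in the order $A,E,Z$ and then updates $\lambda$.

In ADMM, $E^{k+1}+Z^{k+1}$ equals $C-A^{k+1}+\lambda^k/\beta$ outside $\Omega$, and equals the soft thresholding of this matrix on $\Omega$. Hence ADMM is (1.3) with $m=2$, $\mu=1$, $x_2=E+Z$ and $\theta_2=\tau\|P_\Omega\,\cdot\|_1$. In both cases $\mu\ge m-1$.

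The functions involved are positively homogeneous. Multiplying the data and the primal variables by $\beta$ therefore reduces (1.3) to $\beta=1$. **We use this normalization in all lemmas and proofs, except in Section 6.** The optimality conditions of (1.3) are then

$$g_1^k:=\tilde\lambda^k\in\partial\theta_1(x_1^{k+1}),\qquad g_i^k:=\tilde\lambda^k-\mu(x_i^{k+1}-x_i^k)\in\partial\theta_i(x_i^{k+1})\quad(i\ge2).\tag{2.1}$$

The state of the method is $w=(x_2,\dots,x_m,\lambda)$, and we put $\|w\|_\mu^2=\mu\sum_{i\ge2}\|x_i\|^2+\|\lambda\|^2$. The next inequality is the one underlying He *et al.* (2015, Theorem 5.3).

LEMMA 2.1 Suppose that $\tilde\lambda=\lambda-x_1^+-\sum_{i\ge2}x_i$ and $\lambda^+=\lambda-\sum_ix_i^+$. Put $g_1=\tilde\lambda$ and $g_i=\tilde\lambda-\mu(x_i^+-x_i)$ for $i\ge2$. Then

$$\|w\|_\mu^2-\|w^+\|_\mu^2\ge2\sum_i\langle x_i^+,g_i\rangle+\|\lambda-\tilde\lambda\|^2+(\mu-m+1)\sum_{i\ge2}\|x_i^+-x_i\|^2.\tag{2.2}$$

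*Proof.* Expanding squares gives

$$\begin{aligned}2\sum_i\langle x_i^+,g_i\rangle&=2\langle\lambda-\lambda^+,\tilde\lambda\rangle-2\mu\sum_{i\ge2}\langle x_i^+,x_i^+-x_i\rangle\\
&=\|w\|_\mu^2-\|w^+\|_\mu^2-\|\lambda-\tilde\lambda\|^2+\|\lambda^+-\tilde\lambda\|^2-\mu\sum_{i\ge2}\|x_i^+-x_i\|^2.\end{aligned}$$

Apply the Cauchy–Schwarz inequality to $\tilde\lambda-\lambda^+=\sum_{i\ge2}(x_i^+-x_i)$. □

Applied to the difference of two trajectories, (2.2) and the monotonicity of $\partial\theta_i$ show that $w^k\mapsto w^{k+1}$ is nonexpansive when $\mu\ge m-1$.

### 2.2 *Some notation*

We write $\|X\|_2$, $\|X\|_F$ and $\|X\|_\infty$ for the spectral norm, the Frobenius norm and the largest modulus of an entry. Linear maps between matrix spaces carry the norm induced by $\|\cdot\|_F$. We will use Mirsky's inequality for singular values,

$$\sum_i(\sigma_i(X)-\sigma_i(X'))^2\le\|X-X'\|_F^2.\tag{2.3}$$

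Let $n\ge2$, and let $A^*=\sum_{l=1}^r\sigma_lu_lv_l^{\mathrm T}$ be a singular value decomposition with $\sigma_1\ge\dots\ge\sigma_r>0$. Put $U=(u_1,\dots,u_r)$, $V=(v_1,\dots,v_r)$ and

$$B_l=\sum_{i\le l}u_iv_i^{\mathrm T},\qquad T=\{UX^{\mathrm T}+X'V^{\mathrm T}\mid X,X'\in\mathbb R^{n\times r}\}.$$

Let $P_T$ be the orthogonal projection onto $T$, so that $P_{T^\perp}X=(I-UU^{\mathrm T})X(I-VV^{\mathrm T})$. Let $\nu$ be a number such that

$$\|U^{\mathrm T}e_i\|^2\le\nu,\qquad\|V^{\mathrm T}e_i\|^2\le\nu,\qquad\|B_l\|_\infty\le\sqrt{\nu/n}\qquad\text{for all } i,l.\tag{2.4}$$

Then $\nu\ge r/n$ and $\|P_Te_ie_j^{\mathrm T}\|_F^2\le2\nu$.

Finally, $L$ denotes the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain some $\sigma_l/\sigma_r$. Thus $L\le\min\{r,1+\log_2\kappa\}$ with $\kappa=\sigma_1/\sigma_r$.

### 2.3 *Probabilistic tools*

A *Bernoulli($q$) set* $\Theta$ contains each position independently with probability $q$. We write $\Delta_\Theta=P_\Theta-qI$. The following estimates are standard consequences of the scalar and matrix Bernstein inequalities (Tropp, 2012); see Candès *et al.* (2011, Theorem 2.6 and Lemmas 3.1–3.2).

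LEMMA 2.2 There is an absolute constant $K$ such that, for a Bernoulli($q$) set $\Theta$ and a fixed $X\in T$, each of the following holds with probability at least $1-n^{-10}$:

$$\|P_T\Delta_\Theta P_T\|\le K(\sqrt{q\nu\log n}+\nu\log n),\tag{2.5}$$

$$\|P_T\Delta_\Theta X\|_\infty\le K(\sqrt{q\nu\log n}+\nu\log n)\|X\|_\infty,\tag{2.6}$$

$$\|\Delta_\Theta X\|_2\le K(\sqrt{qn\log n}+\log n)\|X\|_\infty.\tag{2.7}$$

The next two facts follow from Bandeira & van Handel (2016, Corollary 3.12) and Boucheron *et al.* (2013, Theorem 6.10), respectively.

LEMMA 2.3 For independent uniform signs and an absolute constant $K$, each of the following holds with probability at least $1-n^{-10}$.

(a) If the signs multiply the entries of a fixed matrix with entries in $[-1,1]$ and at most $d$ nonzeros in each row and column, the result has spectral norm at most $K(\sqrt d+\sqrt{\log n})$.

(b) A fixed convex function of the signs, with Euclidean Lipschitz constant $\ell$, exceeds its mean by at most $K\ell\sqrt{\log n}$.

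## 3. The main result

Fix a sampling rate $p\in(0,1]$, a number $M\ge1$ and one of the two methods. From now on, $K$ and $c$ denote positive constants that depend only on $p$, $M$ and $\mu$, and may change from line to line.

ASSUMPTION A (data). The matrix $A^*$ is fixed and satisfies (2.4). The set $\Omega$ is Bernoulli($p$). Each position of $\Omega$ belongs to the outlier set $\Gamma$ independently with probability $\alpha$. On $\Gamma$ we have $E^*_{ij}=\rho\,\xi_{ij}$, and elsewhere $E^*_{ij}=0$. Here $\rho>0$, and the $\xi_{ij}$ are independent of the sets and are independent copies of a symmetric random variable $\xi$ with

$$|\xi|\le1,\qquad\mathbb P(|\xi|\le s)\le Ms\quad(s>0).$$

ASSUMPTION B (parameters). The weight is $\tau=1/\sqrt n$. The penalty $\beta>0$ is a deterministic constant with $\beta\sigma_1\le M$ and $\beta\rho\le M\tau$.

We write $\Phi=\Omega\setminus\Gamma$ for the set of clean observations.

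THEOREM 3.1 There are constants $c_0>0$ and $K_0\ge1$, depending only on $p$, $M$ and $\mu$, with the following property. Let Assumptions A and B hold, suppose that

$$\varepsilon:=\alpha+\sqrt\nu\,\log n\le c_0,\tag{3.1}$$

and put $\eta=K_0L\varepsilon$. Then, with probability at least $1-n^{-7}$, simultaneously for all $k\ge1$,

$$\operatorname{rank}(A^k)\le(1+\eta)\,r\qquad\text{and}\qquad\#\{(i,j)\in\Phi\mid E^k_{ij}\ne0\}\le\eta rn.\tag{3.2}$$

In particular, if $\eta r<1$, then no iterate has rank greater than $r$.

REMARK 3.2 With $\nu=\mu_0r/n$ and $l=r$, condition (2.4) is that of Candès *et al.* (2011). We additionally require its last inequality for the partial sums $B_l$, because the singular values enter the iterates at different times.

REMARK 3.3 The synthetic tests of He *et al.* (2015) use uniformly distributed outliers and a product of two Gaussian factors. For such a product, $U$ and $V$ may be taken independent and uniformly distributed. Concentration on the sphere gives (2.4) with $\nu=O((r+\log n)\log n/n)$, with high probability, and $L=O(1)$ for $r\le n/2$. Theorem 3.1 thus covers this model for $r$ up to a small multiple of $n/\log^3n$. Our constants are not explicit, and we do not claim that the numerical parameters of those tests satisfy our assumptions.

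REMARK 3.4 Neither method uses $r$, a rank truncation or a warm start. There is no lower bound on $\beta$, and the fraction of missing entries need not be small.

## 4. Some properties

### 4.1 *A comparison lemma*

Summable errors do not accumulate under a nonexpansive iteration (see, e.g., Eckstein & Bertsekas, 1992). The following form of this principle allows a shift $N^k$ of the multiplier that need not tend to zero. Only its increments are charged.

LEMMA 4.1 Let $\mu\ge m-1$. Consider any sequences $\bar x_i^k,\bar\lambda^k$ with $\bar w^0=w^0$ and

$$\bar\lambda^{k+1}=\bar\lambda^k-\Big(\sum_i\bar x_i^{k+1}-f\Big),\qquad\bar Y^k:=\bar\lambda^k-\Big(\bar x_1^{k+1}+\sum_{i\ge2}\bar x_i^k-f\Big).\tag{4.1}$$

Suppose that there are $N^k$ and $R^k$ such that

$$\begin{aligned}\bar g_1^k&:=\bar Y^k+N^k+R^k\in\partial\theta_1(\bar x_1^{k+1}),\\
\bar g_i^k&:=\bar Y^k+N^k-\mu(\bar x_i^{k+1}-\bar x_i^k)\in\partial\theta_i(\bar x_i^{k+1})\quad(i\ge2).\end{aligned}\tag{4.2}$$

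Put $N^{-1}=0$ and $\omega=\sum_{k\ge0}(\|N^k-N^{k-1}\|+\|R^k\|)$. Then, for all $i$ and $k$,

$$\|x_i^{k+1}-\bar x_i^{k+1}\|+\|\lambda^k-\bar\lambda^k\|+\|g_i^k-\bar g_i^k\|\le K\omega,\tag{4.3}$$

and

$$\sum_{k\ge0}\pi_k\le K\omega^2,\qquad\text{where }\ \pi_k:=\sum_i\langle x_i^{k+1}-\bar x_i^{k+1},g_i^k-\bar g_i^k\rangle\ge0.\tag{4.4}$$

*Proof.* Let $d_k$ and $d_k^+$ be the $\mu$-norms of $w^k-\bar w^k-(0,N^k)$ and $w^{k+1}-\bar w^{k+1}-(0,N^k)$, respectively. These two differences satisfy the relations of Lemma 2.1, with $\tilde\lambda^k-\bar Y^k-N^k$ in place of $\tilde\lambda$. The relation for $\lambda^+$ gives

$$\|x_1^{k+1}-\bar x_1^{k+1}\|\le d_k+\sqrt2\,d_k^+.\tag{4.5}$$

Since $\tilde\lambda^k-\bar Y^k-N^k=g_1^k-\bar g_1^k+R^k$, inequality (2.2) yields

$$(d_k^+)^2+2\pi_k\le d_k^2+3\|R^k\|(d_k+d_k^+).\tag{4.6}$$

Monotonicity gives $\pi_k\ge0$, so $d_k^+\le d_k+3\|R^k\|$. Moreover, $d_0=\|N^0\|$ and $d_{k+1}\le d_k^++\|N^{k+1}-N^k\|$. Therefore $d_k,d_k^+\le3\omega$. Together with (4.5), $\|N^k\|\le\omega$ and the formulas for $g_i^k$ and $\bar g_i^k$, this proves (4.3).

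For (4.4), sum (4.6) over $k$ and use $d_{k+1}^2-(d_k^+)^2\le6\omega\|N^{k+1}-N^k\|$. □

### 4.2 *Two scalar problems*

Let $b\in[0,M]$. We apply (1.3) with $m=2$, the same $\mu$ and $w^0=0$ to two small problems.

**Problem I (one outlier).** The space is $\mathbb R$, $\theta_1$ is the indicator function of $\{0\}$, $\theta_2=|\cdot|$ and $f=b$. We write $x_2^k=a_{\mathrm I}^k(b)$ and $\tilde\lambda^k=s^k(b)$. Condition (2.1) becomes

$$\gamma_k:=s^k-\mu(a_{\mathrm I}^{k+1}-a_{\mathrm I}^k)\in\partial|a_{\mathrm I}^{k+1}|.\tag{4.7}$$

**Problem II (one singular value).** The space is $\mathbb R^2$, with weights $p$ and $1-p$ in the inner product. The two coordinates represent the observed and the missing entries. Let $\theta_1(a,a)=|a|$, with $\theta_1=+\infty$ off the diagonal. Let $\theta_2$ be the indicator function of $\{0\}\times\mathbb R$, and let $f=(b,0)$. We write

$$x_1^k=(a_{\mathrm{II}}^k(b),a_{\mathrm{II}}^k(b)),\qquad x_2^k=(0,z^k(b)),\qquad\tilde\lambda^k=(\varphi^k(b),\psi^k(b)).$$

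Condition (2.1) becomes

$$\gamma_k:=p\varphi^k+(1-p)\psi^k\in\partial|a_{\mathrm{II}}^{k+1}|,\qquad\psi^k=\mu(z^{k+1}-z^k).\tag{4.8}$$

If $p=1$, we omit the second coordinate and set $z^k=\psi^k=0$.

LEMMA 4.2 Let $h^k$ be any of $s^k,\varphi^k,\psi^k$, with $h^{-1}=0$, and let $a^k$ be $a_{\mathrm I}^k$ or $a_{\mathrm{II}}^k$.

(a) For all $k\ge0$ and $b\in[0,M]$,

$$|h^k(b)-h^{k-1}(b)|+|\psi^k(b)|+|a^{k+1}(b)-b|\le Kb\,e^{-cbk}.$$

(b) For every $k$, we have $h^k(0)=0$, and the total variation of $h^k$ on $[0,M]$ is at most $K$.

*Proof.* One step of the method is nonexpansive in $w$ and Lipschitz continuous in $b$. Hence

$$\|w^k(b)-w^k(b')\|_\mu\le Kk|b-b'|,\qquad w^k(0)=0.\tag{4.9}$$

In particular, nonexpansiveness gives $\delta_k:=\|w^{k+1}-w^k\|_\mu\le\delta_0\le Kb$.

Let $b>0$. A fixed point is $w^*(b)=(b,1)$ in Problem I and $w^*(b)=((0,-b),(1/p,0))$ in Problem II. Put $D_k=\|w^k-w^*\|_\mu$. We claim that

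$$D_k^2-D_{k+1}^2\ge2b(1-\gamma_k)+c\delta_k^2,\qquad D_k\le K(1-\gamma_k+\delta_k).\tag{4.10}$$

For the first inequality, apply (2.2) to $w^k-w^*$. The inner products sum to $(a^{k+1}-b)(\gamma_k-1)$. This is at least $b(1-\gamma_k)$, because $\gamma_k<1$ forces $a^{k+1}\le0$. Next,

$$\tilde\lambda^k-\lambda^k=(\lambda^{k+1}-\lambda^k)+(x_2^{k+1}-x_2^k).\tag{4.11}$$

If $\mu>1$, the last two terms of (2.2) are therefore at least $c\delta_k^2$. If $\mu=1$, then $\lambda^k\in\partial\theta_2(x_2^k)$ for all $k\ge0$. The two terms on the right of (4.11) then have a nonnegative inner product, and the same bound follows.

For the second inequality, note that the constraint residual equals $\lambda^k-\lambda^{k+1}$. Thus $|a^{k+1}-b|\le K\delta_k$ and $\|x_2^{k+1}-x_2^*\|\le K\delta_k$. By (4.7) or (4.8), $\|\tilde\lambda^k-\lambda^*\|\le K(1-\gamma_k+\delta_k)$. With (4.11), this proves (4.10).

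By the second inequality in (4.10), at least one of $1-\gamma_k$ and $\delta_k$ is no smaller than $cD_k$. The first inequality then gives

$$D_{k+1}\le D_k-c\min\{D_k,b\}.$$

Since $D_0\le K$, the distance is at most $b$ after $K/b$ steps, and afterwards it decreases by a factor $1-c$ at each step. As $\delta_k\le\min\{Kb,2D_k\}$ and $b\le M$, we obtain $\delta_k\le Kbe^{-cbk}$. Assertion (a) follows from (4.8), (4.11) and $|a^{k+1}-b|\le K\delta_k$.

For (b), consider $b,b'\in[s,2s]\subset(0,M]$. By (a), there is an integer $1\le k_s\le K/s$ such that $a^k>0$ for all $k\ge k_s$ and all parameters in this interval. From step $k_s-1$ onwards, the subgradient $\gamma_k$ therefore equals 1. Consequently, the difference

$$\hat w^k=(w^k(b)-w^*(b))-(w^k(b')-w^*(b'))$$

follows the same method, with $|\cdot|$ replaced by zero and with $f=0$. For $k\ge k_s$, the proof of (4.10) applies to $\hat w^k$ without the terms $1-\gamma_k$. It gives $\|\hat w^{k+1}\|_\mu\le(1-c)\|\hat w^k\|_\mu$.

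By (4.9), $\|\hat w^{k_s}\|_\mu\le K|b-b'|/s$. Hence the variation of $w^k-w^*$ on $[s,2s]$ is at most $Ke^{-ck}$ whenever $k\ge2k_s$.

Fix $k\ge1$ and divide $(0,M]$ into dyadic intervals. Those with $k\ge2k_s$ number at most $K\log(k+1)$, so they contribute at most $K$. The others lie in $[0,K/k]$, where (4.9) bounds the variation of $w^k$ by $K$. Since $w^*$ is affine in $b$, the variation of $w^k$ on $[0,M]$ is at most $K$. Now (4.11) gives (b). □

We will use (a) through the following consequence:

$$\sum_{k\ge0}\ \sup_{s/2\le b\le s}be^{-cbk}\le K\qquad(0<s\le M).\tag{4.12}$$

## 5. Rank of the iterates

Throughout this section, $c_0$ is sufficiently small. Since $\nu\ge1/n$, we have $\varepsilon\ge(\log n)/\sqrt n$, so (3.1) also forces $n$ to be large. We will intersect at most $Kn^2$ events, each of failure probability at most $Kn^{-10}$. Their intersection has probability at least $1-n^{-7}$, and all estimates below are asserted on it.

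### 5.1 *A reference sequence*

Run Problem II with $b=\sigma_l$ for each $l$. Map each resulting vector $(y,y')$ to the matrix $yP_\Omega(u_lv_l^{\mathrm T})+y'P_{\Omega^c}(u_lv_l^{\mathrm T})$.

Run Problem I with $b_{ij}=|E^*_{ij}|/\tau$ for each $(i,j)\in\Gamma$. Map each resulting number $y$ to the matrix $y\tau\operatorname{sgn}(E^*_{ij})e_ie_j^{\mathrm T}$. All these parameters lie in $[0,M]$ by Assumption B.

Adding the images gives multipliers $\bar\lambda^k$ and primal matrices

$$\bar A^k=\sum_la_{\mathrm{II}}^k(\sigma_l)u_lv_l^{\mathrm T},\qquad\bar Z^k=P_{\Omega^c}\sum_lz^k(\sigma_l)u_lv_l^{\mathrm T},\qquad\bar E^k_{ij}=\tau\operatorname{sgn}(E^*_{ij})\,a_{\mathrm I}^k(b_{ij}).$$

The images of the right-hand sides add up to $C$. By linearity, (4.1) holds with

$$\bar Y^k=P_\Omega G^k+P_{\Omega^c}F^k+S^k,$$

where

$$G^k=\sum_l\varphi^k(\sigma_l)u_lv_l^{\mathrm T},\qquad F^k=\sum_l\psi^k(\sigma_l)u_lv_l^{\mathrm T},\qquad S^k_{ij}=\tau\operatorname{sgn}(E^*_{ij})\,s^k(b_{ij}).$$

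For $t>0$, let $\Sigma_t$ be the restriction of $\tau\operatorname{sgn}(E^*)$ to the positions with $|E^*_{ij}|\ge t$. There are at most $n^2$ distinct nonzero matrices of this form. Summation by parts and Lemma 4.2(b) give, for every $k$,

$$G^k,F^k\in K\operatorname{conv}\{\pm B_l\mid l\le r\},\qquad S^k\in K\operatorname{conv}\{\pm\Sigma_t\mid t>0\}.\tag{5.1}$$

Thus finitely many random estimates will control all iterations.

LEMMA 5.1 With $G^{-1}=S^{-1}=0$,

$$\sum_{k\ge0}\big(\|G^k-G^{k-1}\|_F+\|F^k\|_F\big)\le K\sqrt{Lr},\qquad\sum_{k\ge0}\|P_T(S^k-S^{k-1})\|_F\le K\sqrt{\varepsilon r}.$$

*Proof.* By Lemma 4.2(a) and (4.12), a dyadic group of $r'$ singular values contributes at most $K\sqrt{r'}$ to the first sum. The Cauchy–Schwarz inequality over the $L$ groups gives the first bound.

For the second, let $\Gamma_l$ be the set of outliers with $2^{-l-1}<|\xi_{ij}|\le2^{-l}$. With probability at least $1-Mn^{-10}$, it is empty for all $l\ge12\log_2n$. Put

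$$m_l=\sum_{(i,j)\in\Gamma_l}\|P_Te_ie_j^{\mathrm T}\|_F^2.$$

The weights in this sum are at most 1, and their total over all positions is $\dim T\le2nr$. Each position lies in $\Gamma_l$ independently, with probability at most $M\alpha2^{-l}$. Bernstein's inequality gives $m_l\le K(\alpha nr2^{-l}+\log n)$.

Condition on the sets and on the moduli of the outliers. The signs remain independent and uniform. The quantity

$$\sum_k\|P_TP_{\Gamma_l}(S^k-S^{k-1})\|_F$$

is a convex function of them. By Lemma 4.2(a) and (4.12), its Lipschitz constant is at most $K\tau$. Bounding the mean of each summand by its root mean square shows that its mean is at most $K\tau\sqrt{m_l}$.

By Lemma 2.3(b), this quantity is at most $K\tau(\sqrt{m_l}+\sqrt{\log n})$. Summing over $l$ gives

$$K\big(\sqrt{\alpha r}+n^{-1/2}\log^{3/2}n\big)\le K\sqrt{\varepsilon r}.\qquad\square$$

### 5.2 *Two right inverses*

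To repair $\bar Y^k$, we need right inverses of $P_T$ whose values are supported on $\Phi$. As in Candès *et al.* (2011), we use least squares for the outliers and the golfing scheme of Gross (2011) for the low-rank part. Batches of unequal size also appear in Candès & Plan (2011). Here the first batch contains almost all of $\Omega$, which gives the additional estimate (5.3).

LEMMA 5.2 There are linear maps $\mathcal L$ and $\mathcal Y$ from $T$ to the matrices supported on $\Phi$, with $P_T\mathcal L=P_T\mathcal Y=I$ and $\|\mathcal L\|\le K$, such that for all $t$, $l$ and $X\in T$,

$$\|\Sigma_t\|_2+\|\mathcal LP_T\Sigma_t\|_2\le K\sqrt\varepsilon,\qquad\|\mathcal LP_T\Sigma_t\|_\infty\le K\varepsilon\tau,\tag{5.2}$$

$$\|p\,\mathcal YX-P_\Omega X\|_F\le K\sqrt\varepsilon\,\|X\|_F,\tag{5.3}$$

$$\|P_{T^\perp}\mathcal YB_l\|_2\le K\varepsilon,\qquad\|\mathcal YB_l\|_\infty\le K\varepsilon\tau.\tag{5.4}$$

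*Proof.* The set $\Phi$ is Bernoulli($p'$) with $p'=p(1-\alpha)$. By (2.5), $P_TP_\Phi P_T\succeq(p/2)I$ on $T$ and $\|P_\Gamma P_T\|^2\le K\varepsilon$. Define

$$\mathcal L=P_\Phi(P_TP_\Phi P_T)^{-1}.$$

By Chernoff's bound, each row and column contains at most $K(\alpha n+\log n)$ outliers. Condition on the sets and on the moduli of the outliers. Lemma 2.3(a) gives the bound on $\|\Sigma_t\|_2$.

For fixed unit vectors $x$ and $y$, the number $x^{\mathrm T}(\mathcal LP_T\Sigma_t)y$ is a linear combination of the signs. Its coefficient vector has norm at most

$$\tau\|P_\Gamma(P_TP_\Phi P_T)^{-1}P_TP_\Phi(xy^{\mathrm T})\|_F\le K\tau\sqrt\varepsilon.$$

Hoeffding's inequality, with a union bound over two $\frac14$-nets of the sphere of size at most $9^n$, gives $\|\mathcal LP_T\Sigma_t\|_2\le K\tau\sqrt{\varepsilon n}=K\sqrt\varepsilon$. For $x=e_i$ and $y=e_j$, the coefficient norm is at most $K\tau\sqrt\nu$. Hoeffding's inequality then bounds all entries by $K\tau\sqrt{\nu\log n}$. This proves (5.2).

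Next, let $J=\lceil2\log_2n\rceil$ and $q_1=\dots=q_J=\sqrt\nu$. Define $q_0$ by

$$(1-q_0)(1-\sqrt\nu)^J=1-p'.$$

Then $p'-J\sqrt\nu\le q_0\le p'$, and hence $0\le p-q_0\le K\varepsilon$. We may realize $\Phi$ as the union of independent Bernoulli($q_j$) sets $\Phi_j$, $0\le j\le J$, with the remaining positions assigned independently to $\Gamma$ or $\Omega^c$. On $T$, define

$$\mathcal Q_0=I,\qquad\mathcal Q_{j+1}=-q_j^{-1}P_T\Delta_{\Phi_j}\mathcal Q_j,\qquad\mathcal Y=\sum_{j=0}^Jq_j^{-1}P_{\Phi_j}\mathcal Q_j+\mathcal L\mathcal Q_{J+1}.$$

Since $q_j^{-1}P_TP_{\Phi_j}\mathcal Q_j=\mathcal Q_j-\mathcal Q_{j+1}$, we have $P_T\mathcal Y=I$.

The map $\mathcal Q_j$ is independent of $\Phi_j$, so Lemma 2.2 applies conditionally. After division by $q_j$, the factor in (2.5)–(2.6) is at most $K\sqrt{\nu\log n}$ for $j=0$, and at most $K\sqrt\varepsilon\le\frac12$ for $j\ge1$. Thus, for $j\ge1$,

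$$\|\mathcal Q_j\|\le K2^{-j}\sqrt{\nu\log n},\qquad\|\mathcal Q_jB_l\|_\infty\le K2^{-j}\sqrt{\nu\log n}\,\sqrt{\nu/n}.\tag{5.5}$$

In particular, $\|\mathcal L\mathcal Q_{J+1}\|\le Kn^{-2}$. Since $\|B_l\|_F\le\sqrt n$, this last term of $\mathcal Y$ is within the bounds claimed in (5.3)–(5.4), and we omit it below.

The set $\Omega\setminus\Phi_0$ is Bernoulli($p-q_0$). By (2.5),

$$\|pq_0^{-1}P_{\Phi_0}X-P_\Omega X\|_F\le(p/q_0-1)\|X\|_F+\|P_{\Omega\setminus\Phi_0}X\|_F\le K\sqrt\varepsilon\,\|X\|_F.$$

For $j\ge1$, (2.5) gives $\|P_{\Phi_j}P_T\|^2\le2q_j$. Hence

$$\|q_j^{-1}P_{\Phi_j}\mathcal Q_j\|\le K2^{-j}(\sqrt\nu\log n)^{1/2}\le K2^{-j}\sqrt\varepsilon,$$

and summation proves (5.3).

By (2.4) and (5.5), $\|\mathcal YB_l\|_\infty\le K(1+\sqrt{\log n})\sqrt{\nu/n}\le K\varepsilon\tau$. Finally, $\mathcal Q_jB_l\in T$ and $q_jn\ge\log n$, so (2.7) gives

$$\|P_{T^\perp}\mathcal YB_l\|_2\le\sum_jq_j^{-1}\|\Delta_{\Phi_j}\mathcal Q_jB_l\|_2\le K\sum_j\sqrt{\frac{n\log n}{q_j}}\,\|\mathcal Q_jB_l\|_\infty\le K\sqrt{\nu\log n}.$$

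This proves (5.4). □

### 5.3 *Proof of Theorem 3.1*

Define

$$N^k=p\,\mathcal YG^k-P_\Omega G^k-\mathcal LP_TS^k,\qquad R^k=P_T\Delta_\Omega F^k.$$

By (2.5), $\|R^k\|_F\le K\varepsilon\|F^k\|_F$. Lemma 5.1 and (5.3) therefore give

$$\omega\le K\sqrt{L\varepsilon r}.\tag{5.6}$$

We verify (4.2). The repaired multiplier is

$$Y^k:=\bar Y^k+N^k=p\,\mathcal YG^k-\mathcal LP_TS^k+S^k+P_{\Omega^c}F^k.$$

*The low-rank block.* Since $P_{\Omega^c}F^k=(1-p)F^k-\Delta_\Omega F^k$, the matrix $\bar g_1^k=Y^k+R^k$ satisfies

$$P_T\bar g_1^k=pG^k+(1-p)F^k=\sum_l\gamma_k(\sigma_l)u_lv_l^{\mathrm T},$$

where $\gamma_k(\sigma_l)\in\partial|a_{\mathrm{II}}^{k+1}(\sigma_l)|$ by (4.8). By (2.7), $\|\Delta_\Omega B_l\|_2\le K\varepsilon$. Together with (5.1), (5.2) and (5.4), this gives

$$\|P_{T^\perp}\bar g_1^k\|_2\le K\sqrt\varepsilon\le\tfrac12.\tag{5.7}$$

The two parts of $\bar g_1^k$ have orthogonal row spaces and orthogonal column spaces. Hence $\|\bar g_1^k\|_2\le1$ and $\langle\bar g_1^k,\bar A^{k+1}\rangle=\|\bar A^{k+1}\|_*$. That is, $\bar g_1^k\in\partial\|\bar A^{k+1}\|_*$.

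*The other blocks.* These inclusions are entrywise.

- On $\Gamma$ we have $Y^k=S^k$, and the inclusion for $E$ is (4.7).
- On $\Phi$, the matrices $\bar E^k$ vanish, and (5.1), (5.2) and (5.4) give
$$\|P_\Phi Y^k\|_\infty\le K\varepsilon\tau\le\tau/2.\tag{5.8}$$
- On $\Omega^c$ we have $Y^k=F^k=\mu(\bar Z^{k+1}-\bar Z^k)$ by (4.8), which is the inclusion for $Z$. There we also have $\bar E^k=0$ and $\|F^k\|_\infty\le K\sqrt\nu\,\tau\le\tau$, which gives the inclusion for $E$.

The same relations give the inclusion for the merged block $\bar E+\bar Z$ of ADMM. Lemma 4.1 therefore applies to both methods.

*Counting singular values.* Put $X=A^{k+1}+g_1^k$ and $\bar X=\bar A^{k+1}+\bar g_1^k$. By (2.1), $A^{k+1}$ is obtained from $X$ by soft thresholding its singular values at 1. Its rank is thus the number of singular values of $X$ above 1.

The matrix $P_T\bar X$ is a combination of the $u_lv_l^{\mathrm T}$ and has rank at most $r$. Hence $\sigma_{r+1}(\bar X)\le\frac12$ by (5.7). From (2.3) and (4.3),

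$$\tfrac14\big(\operatorname{rank}(A^{k+1})-r\big)\le\|X-\bar X\|_F^2\le K\omega^2.$$

*Counting false outliers.* If $(i,j)\in\Phi$ and $E_{ij}^{k+1}\ne0$, then $|(g_2^k)_{ij}|=\tau$, while $|(\bar g_2^k)_{ij}|\le\tau/2$ by (5.8). By (4.3), there are at most $K\omega^2/\tau^2=K\omega^2n$ such positions.

With (5.6) and $K_0$ sufficiently large, these two counts prove (3.2). □

## 6. Further discussion of the assumptions

We first show that the restriction $\beta\rho=O(\tau)$ has the correct order for a fixed corruption rate.

PROPOSITION 6.1 Fix $p$, $M$ and $\alpha>0$. There are constants $M',c'>0$ such that, under Assumption A with $\tau=1/\sqrt n$, $\beta\sigma_1\le M$ and $\beta\rho\ge M'\tau$,

$$\operatorname{rank}(A^1)\ge c'n-M^2r$$

with probability tending to one as $n\to\infty$.

*Proof.* Lemma 2.3(a) gives $\|E^*\|_2\le K\rho\sqrt n$. Since $\mathbb E\xi^2\ge1/(8M^2)$, Hoeffding's inequality gives $\|E^*\|_F^2\ge c\alpha\rho^2n^2$. For a suitable $c'>0$, at least $c'n$ singular values of $E^*$ therefore exceed $c'\rho\sqrt n$.

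Take $M'=2/c'$. The corresponding singular values of $\beta E^*$ then exceed 2. Since $\|\beta P_\Omega A^*\|_F^2\le M^2r$, (2.3) shows that at least $c'n-M^2r$ singular values of $\beta C$ exceed 1. Their number is the rank of $A^1$. □

Next, exact recovery by the model does not imply low-rank iterates, however the constant penalty is chosen. In the following example, the moduli of the outliers depend on their signs.

PROPOSITION 6.2 Let $n>256$ and $\tau=1/\sqrt n$. There is a fully observed instance, with $A^*=0$ and at most $16\sqrt n$ outliers in each row and column, such that $(0,E^*,0)$ is the unique solution of (1.1). For every $\beta>0$, each of the two methods produces an iterate of rank at least $\lfloor\sqrt n/16\rfloor$.

*Proof.* Let $d\in(8\sqrt n,16\sqrt n]$ be a power of two. In the Sylvester–Hadamard matrix of order $d$, replace each $-1$ by $-\frac12$. Let $C=E^*$ have $\lfloor n/d\rfloor$ copies of this block on its diagonal and zeros elsewhere.

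The matrix $Y=\tau\operatorname{sgn}(E^*)$ has spectral norm $\tau\sqrt d<1$. For every $A$,

$$\|A\|_*+\tau\|E^*-A\|_1\ge\tau\|E^*\|_1+(1-\|Y\|_2)\|A\|_*,$$

which proves uniqueness. At least half of the entries in each block are positive, so testing with the all-ones vector gives $\|E^*\|_2\ge d/4$.

Suppose that all iterates $A^j$ vanish, and let $k=\max\{1,\lfloor\tau/\beta\rfloor\}$. By induction, $E^j=0$ and $\lambda^j=j\beta E^*$ for $j<k$. Hence $\tilde\lambda^{k-1}=k\beta E^*$. Since $k\beta\ge\tau/2$, this matrix has spectral norm at least $\tau d/8>1$. This is impossible for a subgradient of the nuclear norm.

Some $A^j$ is therefore nonzero. All iterates are block diagonal with identical blocks, so its rank is at least $\lfloor n/d\rfloor$. □

## 7. Convergence rate

The general rate bounds of He *et al.* (2015) contain $\|\lambda^*\|_F^2$, which here is at least $\tau^2|\Gamma|\approx p\alpha n$. The comparison in Section 5 removes this quantity from the error in the low-rank part. For uniform outliers, it also determines the order of the error in the sparse part over a long initial range of iterations.

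THEOREM 7.1 Under the assumptions of Theorem 3.1, the following hold with probability at least $1-n^{-6}$.

(a) Write $\nu=\mu_0r/n$. For all $t\ge1$,

$$\Big\|\frac1t\sum_{k=1}^tA^k-A^*\Big\|_F\le\frac{K\sqrt{\mu_0r}\,(1+\eta r)}{\beta t}.$$

(b) Suppose also that $\xi$ is uniform on $[-1,1]$ and that $\beta\rho\ge\tau/M$. Then

$$c\,k^{-3/2}\le\frac{\|P_\Omega E^k-E^*\|_F}{\|E^*\|_F}\le K\,k^{-3/2}\qquad\text{for }\ 1\le k\le c\Big(\frac{\alpha n}{\eta r}\Big)^{1/3}.$$

*Proof.* (a) By (5.7), adding to $\bar g_1^k$ any element of $T^\perp$ of spectral norm at most $\frac12$ leaves its spectral norm at most 1. Hence

$$\langle A^{k+1}-\bar A^{k+1},g_1^k-\bar g_1^k\rangle\ge\|A^{k+1}\|_*-\langle A^{k+1},\bar g_1^k\rangle\ge\tfrac12\|P_{T^\perp}A^{k+1}\|_*.$$

Likewise, by (5.8), the second block contributes at least $\frac\tau2\|P_\Phi E^{k+1}\|_1$ to $\pi_k$. From (4.4),

$$\sum_{k\ge1}\big(\|P_{T^\perp}A^k\|_*+\tau\|P_\Phi E^k\|_1\big)\le K\omega^2.\tag{7.1}$$

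Put $H=\sum_{k=1}^t(A^k-\bar A^k)$. Then $\|P_{T^\perp}H\|_F\le K\omega^2$. Summing the multiplier updates on $\Phi$ gives

$$P_\Phi H=-P_\Phi(\lambda^t-\bar\lambda^t)-\sum_{k=1}^tP_\Phi E^k.$$

Apply $P_T$, and use (4.3), (7.1), $P_TP_\Phi P_T\succeq(p/2)I$ on $T$, and $\|P_TX\|_F\le\sqrt{2\nu}\|X\|_1$. We obtain

$$\|H\|_F\le K\big(\omega+\omega^2+\sqrt\nu\,\omega^2/\tau\big)\le K\sqrt{\mu_0r}\,(1+\eta r).$$

The first coordinate of the multiplier update in Problem II gives $\sum_{k=1}^t(\bar A^k-A^*)=-G^{t-1}$. This matrix has Frobenius norm at most $K\sqrt r$ by Lemma 4.2(b). Dividing by $t$ and undoing the normalization proves (a).

(b) Put $k_*=(\alpha n/(\eta r))^{1/3}$; we may assume that $k_*\ge1$. Then $k_*\le n^{1/3}$ and $\alpha n^2/k_*\ge\eta rn\ge\sqrt n\log n$. By Chernoff's bound, with probability at least $1-n^{-7}$, for all dyadic $s\in[1/(4Mk_*),1]$ the number of outliers with $|\xi_{ij}|\le s$ is within ten per cent of $p\alpha n^2s$. Recall that $|\xi_{ij}|/M\le b_{ij}\le M|\xi_{ij}|$.

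Let $1\le k\le k_*$. In Problem I, $a_{\mathrm I}^k(b)=0$ whenever $kb\le1$. At least $c\alpha n^2/k$ outliers have $c/k\le b_{ij}\le1/k$, so

$$\|\bar E^k-E^*\|_F^2\ge c\,\alpha nk^{-3}.$$

Conversely, group the outliers into those with $|\xi_{ij}|\le1/k$ and dyadic classes above this level. Lemma 4.2(a) gives

$$\|\bar E^k-E^*\|_F^2\le K\tau^2\alpha n^2k^{-3}\sum_{j\ge0}8^je^{-c2^j}\le K\alpha nk^{-3}.$$

The same counts give $c\alpha n\le\|E^*\|_F^2\le K\alpha n$. Finally, (4.3) and (5.6) yield

$$\|P_\Omega E^k-\bar E^k\|_F\le K\sqrt{\eta r}=K\sqrt{\alpha n}\,k_*^{-3/2}.$$

For $k\le ck_*$ this is at most half of $\|\bar E^k-E^*\|_F$, and (b) follows. □

Part (b) gives the same order for HTY and for the direct extension. In this range, the proximal parameter $\mu>2$ therefore changes the error by at most a constant factor. This agrees with the similar performance of the two methods reported by He *et al.* (2015).

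## 8. Conclusions

We have shown that two splitting methods without correction steps keep their iterates at low rank throughout the solution of convex RPCA. The result holds for incoherent data with random missing entries, a small constant rate of symmetric outliers and a suitably bounded constant penalty. The proof reduces the question to the length of a path of corrections to dual certificates, and Lemma 4.1 applies to any number of convex blocks.

We obtain the exact bound $\operatorname{rank}(A^k)\le r$ only when $\eta r<1$; whether it holds in the whole range (3.1) remains open. Our analysis also does not cover dense noise, sampling rates tending to zero, or methods with a correction step.
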